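\documentclass[11pt]{article}
\usepackage[a4paper,left=0.95in,right=0.95in,top=1in,bottom=1in]{geometry}
\usepackage{microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eLN}{\epsilon_{\mathrm{LN}}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\title{Replicas, Attention Dilution, and the Kernel Evaluation Complexity of Infinite Transformers}
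\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davidovich and Ringel bound the inference-time complexity of infinite-width transformers through the following theorem. With $P$ training points, context length $T$, and $N$ Monte Carlo samples, the NNGP or NTK predictor can be evaluated in $O(PNT^3)$ operations with Monte Carlo error $O(\sqrt{P/N})$. We give a short proof for the same estimator. Every entry of either attention kernel is a softmax average of a polynomial, differentiation preserves this form, and the expected softmax weights are at most a constant times uniform. These facts reduce the theorem to a second-order Taylor expansion, which treats both kernels at once and also bounds the bias of the estimator.
\end{abstract}

\section{Introduction}

How much computation can an infinitely wide transformer perform at inference time? Its forward pass has no finite cost, but in the lazy regime its prediction is a finite sum of kernel values, and these can be estimated by Monte Carlo (MC) sampling. \citet{DR} use this observation to limit the combinatorial tasks that such a network can capture. Their main result \citep[Theorem~4.6]{DR} concerns both the neural network Gaussian process (NNGP) kernel and the neural tangent kernel (NTK). It states that the predictor can be estimated in $O(PNT^3)$ operations with MC error $O(\sqrt{P/N})$.

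The difficulty is to keep the error independent of $T$, since each block passes on the order of $T^2$ noisy numbers to the next. The original proof, which is the only one we know of, establishes max-norm Lipschitz bounds through eight lemmas. It estimates softmax derivatives up to third order, splits each error into a value part and a measure part, and treats the two kernels separately. We replace that analysis by one calculation. The proof has three steps.
\begin{itemize}
\item \textbf{One Form for Both Kernels:} After stacking the two inputs, we write every entry of the attention update as the average of a polynomial over a few independent draws, or \emph{replicas}, from the attention weights (Eq.~\eqref{eq:replica}).
\item \textbf{Closure under Differentiation:} The derivative of such an average is another such average, with more replicas (Eq.~\eqref{eq:closure}). No derivative tensor has to be estimated.
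\item \textbf{Dilution:} The law of the replicas is dominated by a constant multiple of the uniform law (Eq.~\eqref{eq:dilution}). A layer therefore responds to a fixed weighted average of the incoming errors, and it suffices to track two moments of each entry.
\end{itemize}

This route also settles two points that a max-norm Lipschitz bound leaves open. Such a bound takes as input the largest of all the sampling errors, for which a union bound loses a factor $\sqrt{\log T}$. It also does not separate noise, which cancels across the $P$ terms of the predictor, from bias, which need not. We incur no logarithm and bound the bias by $O(P/N)$. The complete proof is App.~\ref{app:proof}, and its only outside tool is the Gaussian interpolation formula.

\section{Related Work}

\textbf{Infinite Transformers.} The attention kernels were derived by \citet{Hron}, and the MLP kernels by \citet{ChoSaul,Lee,Jacot}. The theorem, the estimator, and the application to task capture are due to \citet{DR}. We retain three of their ideas: sampling scores through a factorization of the covariance, the matrix identity in Eq.~\eqref{eq:matrix}, and the use of Gaussian interpolation to compare score laws. They sample one input and then the other conditionally, a step that stacking makes unnecessary.

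\textbf{Interpolation and Replicas.} The interpolation formula is often named after \citet{Price}. That differentiating a Gibbs average adds replicas is a standard device in spin glass theory \citep[Ch.~1]{Talagrand}. \citet{Chatterjee} combines interpolation with the softmax to compare Gaussian maxima. We apply the same calculus to attention kernels.

\textbf{Attention Dilution.} Bounded logits force softmax weights of order $1/T$, a fact used to prove limitations of transformers \citep{Hahn,Velickovic}. We use a version in expectation, for Gaussian logits, to prove stability.

\textbf{Propagation of Sampling Error.} A smooth function of a sample mean has bias $O(1/N)$; see \citet[Theorem~3]{Rainforth} for nested MC. Our induction is this classical argument, with weights that keep it free of the dimension. For the different problem of finite-width convergence, \citet{Agazzi} also linearize at a nondegenerate limiting kernel, with the inputs held fixed. \citet{Gibson} obtain bounds independent of the number of tokens in a mean-field limit of residual transformers.

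\section{Problem Formulation and Main Definitions}

\subsection{Transformer Setting}

The network has $L$ blocks, each an attention layer followed by an MLP layer with LayerNorm. Its kernels are defined by the recursion used in \citep[App.~B.2]{DR}, which we write for both inputs together.

Fix two sequences $X_1,X_2$ of length at most $T$. Let $I$ be the disjoint union of their token positions, and let $I_a\subset I$ be the positions of the sequence containing $a$. A \emph{state} is a pair $Z=(\Sigma,\Theta)$ of $I\times I$ matrices with $\Sigma\succeq0$, holding the token-to-token covariance and NTK. Initially, both are given by the Gram matrix of the embedded tokens.

\textbf{Attention Layer.} Let $S$ be the centered Gaussian $I\times I$ matrix with
\begin{equation}\label{eq:scores}
\bE[S_{ac}S_{be}]=\Sigma_{ab}\Sigma_{ce}.
\end{equation}
Row $a$ of the attention matrix $A$ is the softmax of $(S_{ac})_{c\in I_a}$, extended by zero outside $I_a$. Its Jacobian is $J^a_{cc'}=A_{ac}(\delta_{cc'}-A_{ac'})$. For a matrix $M$, put
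\[
Q(M)_{ab}=\sum_{c,c',e,e'}J^a_{cc'}\,\Sigma_{ce}\,J^b_{ee'}\,M_{c'e'} .
\]
With $\odot$ the entrywise product, the layer maps $Z$ to $\bE\,Y(Z,A)$, where
\begin{equation}\label{eq:attention}
Y(Z,A)=\Bigl(A\Sigma A^\top,\ \ A(2\Sigma+\Theta)A^\top+(2\Sigma+\Theta)\odot Q(\Sigma)+\Sigma\odot Q(\Theta)\Bigr).
\end{equation}

\textbf{MLP Layer.} At infinite width, LayerNorm divides token $a$ by $r_a=\sqrt{\Sigma_{aa}+\eLN}$, where $\eLN>0$ is its regularizer.\footnote{We use the usual unit gain and zero shift at initialization. In \citep{DR} this layer is left as a limit over the width. The limit is Eq.~\eqref{eq:mlp}: the empirical mean and variance of a token tend to $0$ and $\Sigma_{aa}$, and the LayerNorm Jacobian is a scalar matrix up to a bounded term of rank at most two, which vanishes from the normalized trace.} Let $v$ be centered Gaussian with $\bE[v_av_b]=\Sigma_{ab}/(r_ar_b)$, and let $\phi$ be the activation. The layer outputs
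\begin{equation}\label{eq:mlp}
\Sigma^{\mathrm{out}}_{ab}=\sigma_{\mathrm b}^2+\sigma_W^2\,\bE[\phi(v_a)\phi(v_b)],
\qquad
\Theta^{\mathrm{out}}_{ab}=\Sigma^{\mathrm{out}}_{ab}+\frac{\sigma_W^2\,\Theta_{ab}}{r_ar_b}\,\bE[\phi'(v_a)\phi'(v_b)].
\end{equation}

\subsection{Infinite-width Predictor}

The kernel $K(X_1,X_2)$ is the entry of the final $\Sigma$ (NNGP) or $\Theta$ (NTK) indexed by the last tokens of the two sequences. The predictor is
\begin{equation}\label{eq:predictor}
f(X)=\sum_{\nu=1}^P\alpha_\nu K(X,X^{(\nu)}),
\end{equation}
where the coefficients $\alpha_\nu$ are computed during training.

\begin{assumption}[Standing hypotheses]\label{assm}
The initial states have bounded entries, and $\sum_\nu\alpha_\nu^2=O(P)$. The activation $\phi$ grows at most linearly, and $\phi'$ at most polynomially. In addition, one of the following holds.
\begin{enumerate}
\item[(a)] \emph{Smooth activation} (e.g., GeLU): $\phi$ has five continuous derivatives of polynomial growth.
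\item[(b)] \emph{Nondegenerate covariance} (any such $\phi$, e.g., ReLU): in each exact covariance entering an MLP layer, the principal submatrices of size at most two have eigenvalues at least a constant $\eta>0$.
\end{enumerate}
For the NNGP alone, $\Theta$ is omitted, and case (b) needs no condition on $\phi'$.
\end{assumption}

These make explicit the hypotheses used in \citep{DR}. There the $\alpha_\nu$ are bounded, and the proof of the theorem (end of App.~B.3) works on a nondegenerate covariance domain with $T$-independent constants, whatever the activation. We need nondegeneracy only for nonsmooth activations, and only for the exact covariances, never for their estimates.

Constants in $O(\cdot)$ may depend on the architecture and on the constants in Assumption~\ref{assm}, but not on $T$, $P$, $N$, or the inputs. As in \citep{DR}, a scalar operation, a standard Gaussian draw, and a bivariate expectation in Eq.~\eqref{eq:mlp} each cost $O(1)$.

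\subsection{Task Capture and EPTHS}

We recall what is needed of two definitions from \citep[Sec.~3.3]{DR}. Consider a real-valued task $g$ with accuracy margin $\Gamma>0$ and a distribution $\mu_T$ on instances of size $T$. If the transformer \emph{captures} $g$, then for each small $\delta>0$ and all large $T$, training on $P=O_\delta(\log T)$ instances of size at most $T$ yields a predictor of the form~\eqref{eq:predictor} with $\abs{f(X)-g(X)}<\Gamma/3$ with probability above $1-\delta$ over $X\sim\mu_T$. An \emph{efficient polynomial-time heuristic scheme} (EPTHS) of complexity $O(T^k)$ is an algorithm that, for each $\delta$ and all large $T$, runs in time $O_\delta(T^k)$ and comes within $\Gamma/2$ of $g(X)$ with probability above $1-\delta$.

\section{Theoretical Complexity Bounds}

\subsection{Monte Carlo Estimator}

The estimator $\hat K$ runs the recursion with one change. At each attention layer, given the current estimate $\hat Z$, it draws $N$ fresh independent score matrices from Eq.~\eqref{eq:scores} with $\hat\Sigma$ in place of $\Sigma$, and averages the resulting $Y(\hat Z,A)$. The estimator $\hat f(X)$ is Eq.~\eqref{eq:predictor} with an independent run for each $\nu$.

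\begin{proposition}[Cost and boundedness]\label{prop:cost}
One run costs $O(LNT^3)$ operations. The exact iterates, the estimated iterates, and the samples $Y$ are all states, and their entries are always bounded by a constant $B$. \emph{(Proof in App.~\ref{app:cost}.)}
\end{proposition}

\subsection{Error Propagation}

Let the index $i$ range over the entries of both matrices of a state.

\begin{definition}[Tame function]\label{def:tame}
A real function $F$ of the state is \emph{tame at $Z$} if there are numbers $\lambda_i$ and $w_i\ge0$ with $\sum_i(\abs{\lambda_i}+w_i)=O(1)$ such that, for every state $Z+\Delta$ with entries bounded by $B$,
\begin{equation}\label{eq:tame}
\Bigl\lvert F(Z+\Delta)-F(Z)-\sum_i\lambda_i\Delta_i\Bigr\rvert\le\sum_iw_i\Delta_i^2 .
\end{equation}
\end{definition}

The weights do not depend on $\Delta$, so when $\Delta$ is random we may take expectations term by term.

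\begin{proposition}[Layer propagation]\label{prop:tame}
Every output entry of an attention layer or an MLP layer is tame at the exact state entering that layer. \emph{(Proof in Apps.~\ref{app:attention} and~\ref{app:mlp}.)}
\end{proposition}

\subsection{Kernel Evaluation Complexity}

\begin{theorem}[Kernel evaluation complexity]\label{thm:main}
Under Assumption~\ref{assm}, for both the NNGP and the NTK, evaluating $\hat f(X)$ takes $O(PNT^3)$ operations. For all $P$, $N$, and $T$, its MC fluctuation and its bias satisfy
\[
\sqrt{\Var\hat f(X)}=O\bigl(\sqrt{P/N}\bigr),
\qquad
\bigl\lvert\bE\hat f(X)-f(X)\bigr\rvert=O(P/N).
\]
In particular, the root-mean-square error of $\hat f(X)$ is $O(\sqrt{P/N})$ whenever $\sqrt{P/N}\le1$. \emph{(Proof in App.~\ref{app:theorem}.)}
\end{theorem}

The first bound is the fluctuation estimate of \citep{DR}. The second turns it into a bound on the distance to $f(X)$, and cannot be improved (Remark~\ref{rem:bias}). The dependence on depth is as in \citep{DR}: linear for the cost and at most exponential for the error (Remark~\ref{rem:depth}). Their application to task capture follows.

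\begin{corollary}[Kernel evaluation EPTHS]\label{cor:epths}
Under Assumption~\ref{assm}, a task captured by an infinite-width transformer has an EPTHS of complexity $O(T^{3+\epsilon})$ for every $\epsilon>0$. As in \citep{DR}, the scheme is randomized and is given the training inputs and coefficients.
\end{corollary}

\begin{proof}
Take the predictor $f$ that capture provides for $\delta/2$. Let $N$ be a constant multiple of $P$ large enough that the root-mean-square error is at most $\Gamma/12$. By Markov's inequality, $\hat f(X)$ is within $\Gamma/6$ of $f(X)$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ independent copies is then within $\Gamma/6$ of $f(X)$ with probability at least $1-\delta/2$. It is therefore within $\Gamma/2$ of $g(X)$ with probability above $1-\delta$, at a cost of $O_\delta(P^2T^3)=O_\delta(T^3\log^2T)$.
\end{proof}

\section{Discussion}

The error analysis uses little about the attention recursion beyond its being a softmax average of a polynomial. This is why the NTK needs no separate treatment. The price is in the constants: those of Eq.~\eqref{eq:dilution} are exponential in the score variance, whereas the Lipschitz constants in \citep{DR} are polynomial in it.

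For ReLU, the nondegeneracy condition inherited from \citep{DR} is a real restriction, since tokens of a long sequence can be almost perfectly correlated. We do not claim the rate $\sqrt{P/N}$ for ReLU without it. Remark~\ref{rem:relu} shows, however, that Corollary~\ref{cor:epths} needs only a lower bound on the variances. We have not addressed the $O(T^{2+\epsilon})$ bound of \citep{DR}, which rests on a separate assumption about finite-width convergence.

\appendix

\section{Kernel Evaluation}\label{app:proof}

We use the Gaussian interpolation formula in the following form. Let $C_t$ be a continuously differentiable path of covariance matrices, possibly singular. Let $q$ be a $C^2$ function which, together with its first two derivatives, has polynomial growth. Then, with a dot denoting $d/dt$,
\begin{equation}\label{eq:price}
\frac{d}{dt}\,\bE_{h\sim\cN(0,C_t)}\,q(h)=\frac12\sum_{j,l}(\dot C_t)_{jl}\;\bE_{h\sim\cN(0,C_t)}\,\partial_j\partial_lq(h).
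\end{equation}
For an affine path this is \citep[Lemma~1.3.1]{Talagrand}. For a general path, integrate the affine case along the chord from $C_t$ to $C_s$, divide by $s-t$, and let $s\to t$.

\subsection{Complexity of a Run}\label{app:cost}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Since the rows of $A$ sum to one, substituting the Jacobians into $Q$ gives
\begin{equation}\label{eq:Q}
Q(M)_{ab}=\sum_{c,e,c',e'}A_{ac}A_{be}A_{ac'}A_{be'}\;\Sigma_{ce}\,D(M),
\qquad D(M)=M_{ce}-M_{c'e}-M_{ce'}+M_{c'e'}.
\end{equation}
Hence the $(a,b)$ entry of either matrix in $Y(Z,A)$ equals
\begin{equation}\label{eq:replica}
\sum_{c,e,c',e'}A_{ac}A_{be}A_{ac'}A_{be'}\;u(c,e,c',e'),
\end{equation}
where $u=\Sigma_{ce}$ for the covariance and, for the NTK,
\[
u=2\Sigma_{ce}+\Theta_{ce}+\Sigma_{ce}\bigl[(2\Sigma_{ab}+\Theta_{ab})D(\Sigma)+\Sigma_{ab}D(\Theta)\bigr].
\]

\emph{Boundedness.} Eq.~\eqref{eq:replica} is a convex combination, so an attention layer, exact or sampled, maps bounded entries to bounded entries. So does an MLP layer, since $\Var v_a\le1$ and $r_a^2\ge\eLN$. Both preserve $\Sigma\succeq0$, because $A\Sigma A^\top\succeq0$ and $(\bE[\phi(v_a)\phi(v_b)])_{ab}$ is a Gram matrix. Induction over the $2L$ layers gives $B$.

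\emph{Cost.} Take a Cholesky factorization $\Sigma=RR^\top$, with a zero column for each zero pivot. If $G$ has independent standard Gaussian entries, then $S=RGR^\top$ satisfies Eq.~\eqref{eq:scores}. Summing the four terms of Eq.~\eqref{eq:Q} separately,
\begin{equation}\label{eq:matrix}
\begin{split}
Q(M)={}&A(\Sigma\odot M)A^\top-\bigl((A\Sigma)\odot(AM)\bigr)A^\top\\
&-A\bigl((\Sigma A^\top)\odot(MA^\top)\bigr)+(A\Sigma A^\top)\odot(AMA^\top).
\end{split}
\end{equation}
A sample thus takes a bounded number of operations on matrices of size at most $2T$, each costing $O(T^3)$. There are $LN$ samples, and the initial state and each MLP layer cost $O(T^2)$.
\end{proof}

\subsection{Propagating Through the Attention Layer}\label{app:attention}

\begin{proof}[Proof of Proposition~\ref{prop:tame} for attention]
Let $F$ be the $(a,b)$ entry of either output matrix. For $t\in[0,1]$, the pair $Z_t=Z+t\Delta$ is a state bounded by $B$. Write $\bE_t$ for expectation over scores drawn from $Z_t$.

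\emph{Replicas.} For a tuple $\omega=(c_1,e_1,\dots,c_k,e_k)$ in $\Omega_k=(I_a\times I_b)^k$, put
\[
h_\omega=\sum_{j=1}^k(S_{ac_j}+S_{be_j}),
\qquad
p_\omega=\prod_{j=1}^kA_{ac_j}A_{be_j}=\frac{e^{h_\omega}}{\sum_{\tau\in\Omega_k}e^{h_\tau}},
\qquad
\langle u\rangle_t=\sum_{\omega\in\Omega_k}u(\omega)\,\bE_tp_\omega .
\]
Let $Z[\omega]$ list the $2(2k+2)^2$ entries of $Z$ whose two indices run through $a,b,c_1,e_1,\dots,c_k,e_k$. Say that $u_t$ has \emph{order $m$} on $\Omega_k$ if $u_t(\omega)=\Pi(Z_t[\omega],\Delta[\omega])$ for a fixed polynomial $\Pi$, independent of $T$, that is homogeneous of degree $m$ in its second argument. Differentiating in $t$ raises the order by one. By Eq.~\eqref{eq:replica}, $F(Z_t)=\langle u_t\rangle_t$ with $u_t$ of order $0$ on $\Omega_2$.

\emph{Closure under differentiation.} By Eq.~\eqref{eq:scores}, the covariance $C_{\omega\tau}=\bE_t[h_\omega h_\tau]$ has order $0$ as a function of $(\omega,\tau)\in\Omega_{2k}$, so $\dot C_{\omega\tau}$ has order $1$. As a function of $h$, the softmax $p$ satisfies
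\[
\partial_\tau\partial_\rho\,p_\omega=p_\omega\bigl[(\delta_{\omega\tau}-p_\tau)(\delta_{\omega\rho}-p_\rho)-p_\tau(\delta_{\tau\rho}-p_\rho)\bigr].
\]
Insert this into Eq.~\eqref{eq:price}. Since $p_\omega p_\tau p_\rho$ is the weight of the concatenated tuple $(\omega,\tau,\rho)$, we get
\begin{equation}\label{eq:closure}
\frac{d}{dt}\langle u_t\rangle_t
=\Bigl\langle\dot u_t(\omega)+\tfrac12\,u_t(\omega)\bigl(\dot C_{\omega\omega}-2\dot C_{\omega\tau}-\dot C_{\tau\tau}+2\dot C_{\tau\rho}\bigr)\Bigr\rangle_t ,
\end{equation}
where the right-hand side averages over $(\omega,\tau,\rho)\in\Omega_{3k}$. So the derivative of an average of order $m$ on $\Omega_k$ is an average of order $m+1$ on $\Omega_{3k}$.

\emph{Dilution.} Let $\bar h$ be the arithmetic mean of the $h_\tau$. By convexity, $\sum_\tau e^{h_\tau}\ge\abs{\Omega_k}e^{\bar h}$. Each score has standard deviation at most $B$, so the centered Gaussian $h_\omega-\bar h$ has standard deviation at most $4kB$. Therefore
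\begin{equation}\label{eq:dilution}
\bE_tp_\omega\le\frac{\bE_t\,e^{h_\omega-\bar h}}{\abs{\Omega_k}}\le\frac{e^{8k^2B^2}}{\abs{\Omega_k}} .
\end{equation}

\emph{Taylor expansion.} By Eq.~\eqref{eq:closure}, the derivative of $F(Z_t)$ at $t=0$ is an average of order $1$ on $\Omega_6$. It is thus a convex combination of linear forms, each in $O(1)$ entries of $\Delta$ with bounded coefficients. At $t=0$, neither these coefficients nor the weights depend on $\Delta$. So this derivative equals $\sum_i\lambda_i\Delta_i$ with $\sum_i\abs{\lambda_i}=O(1)$.

The second derivative is an average of order $2$ on $\Omega_{18}$, and a function of order $2$ is $O(\norm{\Delta[\omega]}_2^2)$. By Eq.~\eqref{eq:dilution}, there is a constant $c$ such that, for all $t\in[0,1]$,
\[
\abs{\frac{d^2}{dt^2}F(Z_t)}\le\frac{c}{\abs{\Omega_{18}}}\sum_{\omega\in\Omega_{18}}\norm{\Delta[\omega]}_2^2=:\sum_iw_i\Delta_i^2 .
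\]
Each list $\Delta[\omega]$ has bounded length, so $\sum_iw_i=O(1)$. Taylor's theorem gives Eq.~\eqref{eq:tame}.
\end{proof}

\subsection{Propagating Through the MLP Layer}\label{app:mlp}

\begin{proof}[Proof of Proposition~\ref{prop:tame} for the MLP]
An output entry $F$ depends only on $\Sigma_{aa},\Sigma_{ab},\Sigma_{bb},\Theta_{ab}$. Let $s$ be the largest absolute perturbation among these. It suffices to expand $F$ to first order at $Z$, with bounded coefficients and remainder $O(s^2)$.

Along $Z_t=Z+t\Delta$, let $V_t$ be the covariance of $(v_a,v_b)$, or of $v_a$ alone if $a=b$. Since $\eLN>0$, both $V_t$ and $\Theta_{ab}/(r_ar_b)$ are smooth functions of the four entries, with bounded derivatives up to order two. Their first and second $t$-derivatives are therefore $O(s)$ and $O(s^2)$, and the first is linear in $\Delta$ at $t=0$. We need the same for the two expectations in Eq.~\eqref{eq:mlp}.

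In case (a), this follows by applying Eq.~\eqref{eq:price} twice. The integrands that arise involve at most five derivatives of $\phi$, and their means are bounded because the variances are at most $1$.

In case (b), suppose first that $s\le\eta/4$. The eigenvalues of $V_t$ then lie in $[\eta/(2B+2\eLN),\,2]$. On this compact set of matrices, the Gaussian mean of a function of polynomial growth is smooth in the covariance, by differentiating the density under the integral. This gives the expansion. If $s>\eta/4$, then, with the same linear term, the left-hand side of Eq.~\eqref{eq:tame} is $O(1)$, and hence $O(s^2)$.
\end{proof}

\subsection{Propagating Through the Transformer}\label{app:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cost is that of $P$ runs, given by Proposition~\ref{prop:cost}. Within one run, let $Z$ and $\hat Z=Z+\Delta$ be the exact and estimated states entering a layer, and put
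\[
\err=\max_i\bigl(\abs{\bE\Delta_i}+\bE\Delta_i^2\bigr).
\]
Let $F$ be an output entry of the exact layer, and let $\xi=F(\hat Z)-F(Z)$. Since $Z$ is deterministic, so are the weights in Eq.~\eqref{eq:tame}. Taking expectations there gives the first bound below. The second follows from $\abs{\Delta_i}\le2B$ and the triangle inequality in $L^2$:
\begin{align*}
\abs{\bE\xi}&\le\sum_i\abs{\lambda_i}\abs{\bE\Delta_i}+\sum_iw_i\,\bE\Delta_i^2=O(\err),\\
\norm{\xi}_{L^2}&\le\sum_i\bigl(\abs{\lambda_i}+2Bw_i\bigr)\norm{\Delta_i}_{L^2}=O(\sqrt{\err}).
\end{align*}
In an MLP layer, $\xi$ is the whole outgoing error of this entry. In an attention layer, sampling adds a term which, given $\hat Z$, has mean zero and variance at most $B^2/N$. This leaves the mean unchanged and adds at most $B^2/N$ to the second moment. Thus, in every layer,
\begin{equation}\label{eq:recursion}
\err_{\mathrm{out}}\le O(1)\cdot\err_{\mathrm{in}}+B^2/N .
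\end{equation}

Initially $\err=0$, so $\err=O(1/N)$ after $2L$ layers. Each $\hat K(X,X^{(\nu)})$ therefore has variance and bias $O(1/N)$. By independence of the runs and the Cauchy--Schwarz inequality,
\[
\Var\hat f(X)=O\Bigl(\frac1N\sum_\nu\alpha_\nu^2\Bigr)=O\Bigl(\frac PN\Bigr),
\qquad
\bigl\lvert\bE\hat f(X)-f(X)\bigr\rvert=O\Bigl(\frac1N\sum_\nu\abs{\alpha_\nu}\Bigr)=O\Bigl(\frac PN\Bigr).
\]
The mean-square error is $O(P/N+P^2/N^2)$, which is $O(P/N)$ for $P\le N$.
\end{proof}

\section{Scope of the Bounds}

The following remarks are not used in the proof.

\begin{remark}[Sharpness of the bias]\label{rem:bias}
Take $L=1$ and $\phi(x)=x$. Let $X$ and every $X^{(\nu)}$ consist of the two scalar tokens $(0,1)$, and let every $\alpha_\nu=1$. The NNGP estimate is $\sigma_{\mathrm b}^2+\sigma_W^2\,\bar y/(\bar y+\eLN)$, where $\bar y$ is the mean of $N$ independent copies of $(1+e^{-z})^{-2}$ with $z\sim\cN(0,1)$. The exact kernel is the same function of $\bE\bar y$. This function is strongly concave on $[0,1]$, so $f(X)-\bE\hat f(X)\ge cP/N$ for some $c>0$. Hence, for $N\ll P$, bounded coefficients give the rate $\sqrt{P/N}$ for the fluctuation of this estimator but cannot give it for the total error.
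\end{remark}

\begin{remark}[Depth]\label{rem:depth}
The bound on $\Sigma$ in App.~\ref{app:cost} does not depend on $L$. Each update of $\Theta$, exact or sampled, is affine in $\Theta$, and its output has max-norm at most $\frac c2(1+\norm{\Theta}_{\max})$ for some $c\ge1$ independent of $L$. Replace $\Theta$ after $j$ layers by $c^{-j}\Theta$. This multiplies the terms of the recursion by factors at most $1$, and it makes $B$ independent of $L$. The constant in Eq.~\eqref{eq:recursion} is then independent of $L$ as well. Iterating and undoing the scaling gives $\err\le e^{O(L)}/N$.
\end{remark}

\begin{remark}[Weaker regularity]\label{rem:relu}
In place of (a) or (b), suppose only that the MLP entries satisfy $\abs{F(Z+\Delta)-F(Z)}=O(s^\gamma)$ at the exact states, with $s$ as in App.~\ref{app:mlp} and $0<\gamma\le1$. Put $m=\max_i\bE\Delta_i^2$. An attention layer still maps $m$ to $O(m+1/N)$, and by Jensen's inequality an MLP layer maps it to $O(m^\gamma)$. Hence
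\[
\bE(\hat K-K)^2=O\bigl(N^{-\gamma^L}\bigr).
\]
For $\gamma=1$, which is the Lipschitz property that \citep{DR} draw from nondegeneracy, this already gives the fluctuation bound of Theorem~\ref{thm:main}. For any $\gamma$, the root-mean-square error of $\hat f$ is $O(PN^{-\gamma^L/2})$. A sample size polynomial in $P=O_\delta(\log T)$ then suffices, and Corollary~\ref{cor:epths} still holds.

For ReLU, the two expectations in Eq.~\eqref{eq:mlp} are \citep{ChoSaul}
\[
\frac{\sqrt{\Sigma_{aa}\Sigma_{bb}}}{2\pi r_ar_b}\bigl(\sin\theta+(\pi-\theta)\cos\theta\bigr)
\quad\text{and}\quad
\frac{\pi-\theta}{2\pi},
\qquad\text{where }\theta=\arccos\frac{\Sigma_{ab}}{\sqrt{\Sigma_{aa}\Sigma_{bb}}}.
\]
They are bounded, and $\arccos$ is $\tfrac12$-H\"older. So we may take $\gamma=\tfrac12$ as soon as the exact variances $\Sigma_{aa}$ are bounded below, however strongly the tokens are correlated.
\end{remark}

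\end{document}
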